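\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rset}{\mathbb R}
\newcommand{\Cset}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Complete stabilizability and necessary conditions of exact null controllability
for neutral type systems: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear neutral type systems with one discrete delay in the derivative and square integrable distributed
kernels, Rabah, Sklyar and Barkhayev showed that two rank conditions are necessary for exact null
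controllability and characterize complete stabilizability by feedback which may use the delayed derivative.
We give a short proof of both statements. It needs no spectral decomposition, eigenvalue asymptotics,
spectral growth theorem or pole assignment theorem. The feedback is built from rank one corrections, each of
which moves one real root or one conjugate pair of roots. An example shows that the two conditions are not
sufficient for exact null controllability.
\end{abstract}
\textbf{Keywords:} Neutral type system, complete stabilizability, exact null controllability, rank one feedback.

\section{Introduction}
We deal with the neutral type control system
\begin{equation}\label{sys}
\dot z(t)=A_{-1}\dot z(t-1)+Lz_t+Bu(t),\qquad z_0=\varphi,
\end{equation}
in which $z(t)\in\Rset^n$, $u(t)\in\Rset^m$, $z_t(\theta)=z(t+\theta)$ for $\theta\in[-1,0]$, and
$$
L\varphi=\int_{-1}^0\left[A_2(\theta)\dot\varphi(\theta)+A_3(\theta)\varphi(\theta)\right]\dd\theta .
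$$
The feedback laws are
\begin{equation}\label{fb}
u(t)=F_{-1}\dot z(t-1)+Fz_t,\qquad
F\varphi=\int_{-1}^0\left[F_2(\theta)\dot\varphi(\theta)+F_3(\theta)\varphi(\theta)\right]\dd\theta .
\end{equation}
All the coefficients are real, and the entries of $A_2,A_3,F_2,F_3$ belong to $L_2(-1,0)$. With the
characteristic matrix
$$
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A_{-1}
-\int_{-1}^0\e^{\lambda\theta}\left[\lambda A_2(\theta)+A_3(\theta)\right]\dd\theta
$$
one forms the conditions
\begin{enumerate}
\item[(C1)] $\rank\begin{pmatrix}\Delta(\lambda)&B\end{pmatrix}=n$ for every $\lambda\in\Cset$,
\item[(C2)] $\rank\begin{pmatrix}\mu I-A_{-1}&B\end{pmatrix}=n$ for every $\mu\in\Cset\setminus\{0\}$.
\end{enumerate}

The main result of Rabah, Sklyar and Barkhayev \cite[Theorems 3.4 and 3.5]{RSB17} has two parts. Exact null
controllability of (\ref{sys}) implies (C1) and (C2). These conditions hold if and only if (\ref{sys}) is
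completely stabilizable, that is, every exponential decay rate is achieved by some feedback (\ref{fb}).
The aim of this note is a simpler proof of both parts, with no additional assumption.

Stabilization of neutral type systems under rank conditions goes back to Pandolfi \cite{Pan76}, O'Connor and
Tarn \cite{OT83} and Salamon \cite{Sal84}. The proof of the criterion in \cite{RSB17} rests on three quoted
results: the asymptotics of the spectrum \cite{RSR05}, the fact that the spectrum determines the growth of the
semigroup \cite{HVL93}, and the relocation of finitely many eigenvalues by feedback
\cite{Pan76,PS87,RSR08,RSB12}. The textbook way to the last one is to split the state space by a spectral
projection and to apply pole assignment to the finite dimensional part \cite{CZ95}. A recent construction for
the related integral difference equations goes through a corona problem \cite{BAB26}. For null controllability,
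\cite{RSB17} has a separate argument, taken from \cite{MM06}. It compares one-sided limits of $\dot z$ and $u$
at integer times, and then converts a Kalman type condition into (C2).

The proof below uses none of these results. Besides well-posedness of (\ref{sys}) and basic analysis, it needs
only the Paley--Wiener theorem. Sufficiency comes from the identity $\det(I+xp)=1+px$ for a column $x$ and a
row $p$, which serves first to make $A_{-1}$ nilpotent and then to move the roots of $\det\Delta$. Multiple
roots and multiple inputs need no special treatment. Necessity is proved only once, for a property which
follows both from null controllability and from complete stabilizability.

Several of the ideas are borrowed. The rank one shift of an eigenvalue is due to Brauer \cite{Bra52}. Bini and
Meini \cite{BM15} extended it to analytic matrix functions, and Lemma~\ref{shift} is a real version of their
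left shift. Moving modes in succession is classical in modal control \cite{SM68}. The functional of
Lemma~\ref{mode} is the usual pairing with an adjoint eigenfunction \cite{HVL93}, defined here without the
adjoint. Lemma~\ref{decay} is a standard Laplace transform argument, and the idea of following a singularity
of $\dot z$ is that of \cite{MM06,RSB17}. Our contribution is to realize the shift as a feedback (\ref{fb}),
and to arrange these ideas so that the spectral theory of the generator is not needed.

Section~\ref{prel} fixes the setting and proves three lemmas. The two theorems are proved in
Section~\ref{main}. Section~\ref{ex} works out a feedback and shows that (C1) and (C2) do not imply exact
null controllability, contrary to a conjecture in \cite{RSB17}.

\section{Preliminary results}\label{prel}

\subsection{Solutions and feedback}\label{setting}
Write $H^1=H^1(-1,0;\Rset^n)$ and $M_2=\Rset^n\times L_2(-1,0;\Rset^n)$. By the Riesz representation theorem,
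$L$ and $F$ are arbitrary bounded operators from $H^1$ to $\Rset^n$ and $\Rset^m$. We extend them to complex
functions by linearity.

We take the usual model of (\ref{sys}), as in \cite{RSB17}; see \cite{BHS83,IT85,Sal84}. For $\varphi\in H^1$
and $u\in L_2^{\rm loc}$ there is a unique solution $z\in H^1_{\rm loc}[-1,\infty)$. The pair
$x(t)=(z(t)-A_{-1}z(t-1),z_t)$ is the mild solution of $\dot x=\A x+\B u$, where $\B u=(Bu,0)$ and
$$
\A(v,\varphi)=(L\varphi,\dot\varphi),\qquad
D(\A)=\{(\varphi(0)-A_{-1}\varphi(-1),\varphi):\varphi\in H^1\}.
$$
The operator $\A$ generates a $C_0$-semigroup on $M_2$.

The graph norm on $D(\A)$ is equivalent to $\|\varphi\|_{H^1}$, and a resolvent of $\A$ is an isomorphism of
$M_2$ onto $D(\A)$ commuting with $\e^{\A t}$. Hence, for any real $\omega$, the bound
$\|\e^{\A t}\|\le M\e^{-\omega t}$ is equivalent, up to the value of $M$, to
\begin{equation}\label{est}
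\|z_t\|_{H^1}\le M\e^{-\omega t}\|\varphi\|_{H^1},\qquad t\ge0,
\end{equation}
for all solutions with $u=0$. In particular, these solutions grow at most exponentially in $H^1$.

Adding a feedback (\ref{fb}) to the input gives a system of the form (\ref{sys}), with $A_{-1}+BF_{-1}$ and
$L+BF$ in place of $A_{-1}$ and $L$. The columns of $\Delta(\lambda)$ and of $\mu I-A_{-1}$ change by
combinations of the columns of $B$. So \emph{feedback preserves} (C1) \emph{and} (C2). Since a sum of laws
(\ref{fb}) is again such a law, we may construct a feedback in several steps.

\subsection{Two technical lemmas}
Throughout, $q$ denotes a complex row vector of length $n$.

\begin{lemma}\label{shift}
Let $D$ be an entire $n\times n$ matrix function, real on the real axis. Let $qD(\lambda_0)=0$, $qB\ne0$ and
$\nu\in\Rset$. Define the entire row function $g(\lambda)=qD(\lambda)/(\lambda-\lambda_0)$. Then for some
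$k\in\Cset^m$ the function
$$
\widetilde D(\lambda)=D(\lambda)+B\left[kg(\lambda)+\overline{kg(\bar\lambda)}\,\right]
$$
satisfies $\det\widetilde D=r\det D$, where
$$
r(\lambda)=\frac{\lambda-\nu}{\lambda-\lambda_0}\ \text{ if }\lambda_0\in\Rset,\qquad
r(\lambda)=\frac{(\lambda-\nu)^2}{(\lambda-\lambda_0)(\lambda-\bar\lambda_0)}\ \text{ otherwise.}
$$
\end{lemma}
\begin{proof}
In both cases $r(\lambda)=1+c/(\lambda-\lambda_0)+\bar c/(\lambda-\bar\lambda_0)$ for some $c\in\Cset$. Choose
$b\in\Rset^m$ with $qBb\neq0$, and put $\gamma=c/(qBb)$ and $k=\gamma b$. Then
$$
\widetilde D=(I+Bb\,p)D,\qquad
p(\lambda)=\frac{\gamma q}{\lambda-\lambda_0}+\frac{\bar\gamma\bar q}{\lambda-\bar\lambda_0},
$$
and $\det(I+Bb\,p)=1+pBb=r$.
\end{proof}

When $D=\Delta$, the function $g$ comes from a functional of the state.

\begin{lemma}\label{mode}
Let $q\ne0$ and $q\Delta(\lambda_0)=0$. There is a nonzero bounded linear functional $\psi$ on
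$H^1(-1,0;\Cset^n)$ such that
\begin{equation}\label{symbol}
\psi(\e^{\lambda\,\cdot}v)=\frac{q\Delta(\lambda)v}{\lambda-\lambda_0},
\qquad v\in\Cset^n,\quad\lambda\ne\lambda_0,
\end{equation}
and, along every solution of (\ref{sys}), $\psi(z_t)$ is locally absolutely continuous with
\begin{equation}\label{ode}
\frac{\dd}{\dd t}\psi(z_t)=\lambda_0\psi(z_t)+qBu(t).
\end{equation}
\end{lemma}
\begin{proof}
For $w\in H^2(-1,0;\Cset^n)$ let $Pw=\dot w(0)-A_{-1}\dot w(-1)-Lw$, so that
$P(\e^{\lambda\,\cdot}v)=\Delta(\lambda)v$. Define
$$
\psi(\varphi)=qPw,\qquad\text{where }\ \dot w-\lambda_0w=\varphi .
$$
Two choices of $w$ differ by some $\e^{\lambda_0\cdot}v$, which $qP$ annihilates, so $\psi$ is well defined.
The choice $w(0)=0$ shows that it is bounded. The choice $w=\e^{\lambda\,\cdot}v/(\lambda-\lambda_0)$ gives
(\ref{symbol}). Hence $\psi\ne0$, because $\Delta(\lambda)/\lambda\to I$ as $\lambda\to+\infty$.

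Given a solution $z$, solve $\dot w-\lambda_0w=z$ on all of $[-1,\infty)$. Then $w\in H^2_{\rm loc}$ and
$\psi(z_t)=q\left[\dot w(t)-A_{-1}\dot w(t-1)-Lw_t\right]$. Applying $\frac{\dd}{\dd t}-\lambda_0$ replaces
$w$ by $z$ in the bracket, which then equals $Bu(t)$.
\end{proof}

\subsection{A decay estimate}
Let $\Pi_\omega=\{\lambda:\real\lambda\ge-\omega\}$. The Paley--Wiener theorem \cite[Theorem 19.2]{Rud87}
states that a function $G$, holomorphic for $\real\lambda>-\omega$, is the Laplace transform $\hat f$ of some
$f$ with $\e^{\omega t}f\in L_2(0,\infty)$ if and only if
$\sup_{\sigma>-\omega}\int_\Rset|G(\sigma+{\rm i}\tau)|^2\dd\tau$ is finite. The supremum then equals
$2\pi\|\e^{\omega t}f\|_{L_2}^2$.

\begin{lemma}\label{decay}
Let $A_{-1}$ be nilpotent and $\omega>0$. Then $\det\Delta$ has finitely many zeros in $\Pi_\omega$. If it has
none, then (\ref{est}) holds for all solutions with $u=0$.
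\end{lemma}
\begin{proof}
If $a\in L_1(-1,0)$, then $\int_{-1}^0\e^{\lambda\theta}a(\theta)\dd\theta\to0$ as $|\lambda|\to\infty$ in
$\Pi_\omega$. This is clear for step functions, and follows in general by density since
$|\e^{\lambda\theta}|\le\e^\omega$. Therefore
$$
\Delta(\lambda)/\lambda=I-\e^{-\lambda}A_{-1}+o(1),\qquad|\lambda|\to\infty,\quad\lambda\in\Pi_\omega .
$$
The inverse of $I-\e^{-\lambda}A_{-1}$ is $\sum_{j=0}^{n-1}\e^{-j\lambda}A_{-1}^j$, which is bounded on
$\Pi_\omega$. So $\Delta(\lambda)^{-1}$ exists and is $O(1/|\lambda|)$ for large $\lambda\in\Pi_\omega$. As
$\det\Delta$ is entire, the first claim follows. If there are no zeros, then $\Delta^{-1}$ and
$\lambda\Delta^{-1}$ are holomorphic and bounded on $\Pi_\omega$.

In that case, extend $\varphi$ by $\varphi(t)=\max(1-t,0)\,\varphi(0)$ for $t>0$. The function $y=z-\varphi$
vanishes on $[-1,0]$ and satisfies
$$
\dot y(t)-A_{-1}\dot y(t-1)-Ly_t=f(t),\qquad t>0,
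$$
where $f$ is supported in $[0,2]$ and $\|f\|_{L_2}\le C\|\varphi\|_{H^1}$. For large $\real\lambda$, the
Laplace transforms of $y$ and $\dot y$ are thus $\Delta^{-1}\hat f$ and $\lambda\Delta^{-1}\hat f$. The
Paley--Wiener theorem and uniqueness of the Laplace transform give
$$
\int_0^\infty\e^{2\omega s}\left(|y(s)|^2+|\dot y(s)|^2\right)\dd s
\le C'\int_0^2\e^{2\omega s}|f(s)|^2\dd s\le C''\|\varphi\|_{H^1}^2 .
$$
A bound of the same form holds for $z=y+\varphi$ on $[-1,\infty)$. Keeping only the part of the integral over
$[t-1,t]$, we get (\ref{est}).
\end{proof}

\section{Controllability and stabilizability of the neutral type system}\label{main}

\begin{definition}
System (\ref{sys}) is called
\begin{itemize}
\item \emph{exactly null controllable} if there is $T>0$ such that every $x(0)\in M_2$ is steered to $x(T)=0$
by some $u\in L_2(0,T;\Rset^m)$;
\item \emph{completely stabilizable} if for every $\omega>0$ there is a feedback (\ref{fb}) whose closed-loop
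semigroup on $M_2$ has norm at most $M_\omega\e^{-\omega t}$;
\item \emph{completely stabilizable in open loop} if for every $\omega>0$ and $\varphi\in H^1$ there is
$u\in L_2^{\rm loc}$ such that $\|z_t\|_{H^1}=O(\e^{-\omega t})$.
\end{itemize}
\end{definition}

The first two notions are those of \cite{RSB17}, and each implies the third. In the first case, steer the
state to zero and then put $u=0$. In the second, apply (\ref{est}) to the closed-loop system.

\begin{theorem}\label{nec}
If system (\ref{sys}) is completely stabilizable in open loop, in particular if it is exactly null
controllable, then {\rm(C1)} and {\rm(C2)} hold.
\end{theorem}
\begin{proof}
Suppose that (C1) fails, so that $q\Delta(\lambda_0)=0$ and $qB=0$ for some $q\ne0$. Take $\psi$ from
Lemma~\ref{mode} and a real $\varphi$ with $\psi(\varphi)\neq0$. By (\ref{ode}),
$\psi(z_t)=\e^{\lambda_0t}\psi(\varphi)$ for every control. This excludes any decay rate $\omega>|\lambda_0|$.

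Suppose that (C2) fails, so that $qA_{-1}=\mu q$ and $qB=0$ for some $q\ne0$ and $\mu\ne0$. Take
$v\in\Rset^n$ with $qv\neq0$ and put $\varphi(\theta)=|\theta+\frac12|\,v$. Choose $\omega>0$ with
$\e^{-\omega}<|\mu|$, and a control for which $\|z_t\|_{H^1}=O(\e^{-\omega t})$. Equation (\ref{sys}) gives
$q\dot z(t)=\mu q\dot z(t-1)+qLz_t$. By iteration,
$$
q\dot\varphi(\theta)=\mu^{-N}q\dot z(N+\theta)-\sum_{j=1}^N\mu^{-j}qLz_{j+\theta}
\qquad\text{for a.e. }\theta\in(-1,0).
$$
Let $N\to\infty$. The first term tends to zero in $L_2(-1,0)$. The function $t\mapsto Lz_t$ is continuous and
$O(\e^{-\omega t})$, so the sum converges uniformly to a continuous function. Thus $q\dot\varphi$ agrees almost
everywhere with a continuous function. But it has a jump at $-\frac12$, a contradiction.
\end{proof}

\begin{theorem}\label{stab}
System (\ref{sys}) is completely stabilizable by feedback (\ref{fb}) if and only if {\rm(C1)} and {\rm(C2)}
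hold. The matrix $F_{-1}$ can then be taken independent of the decay rate.
\end{theorem}
\begin{proof}
Necessity is contained in Theorem~\ref{nec}. Assume (C1) and (C2), and recall that feedback preserves them.
After each step we keep the notation $A_{-1}$, $L$, $\Delta$ for the modified system. Roots are counted with
multiplicity.

Suppose first that $A_{-1}$ has an eigenvalue $\lambda_0\neq0$, with left eigenvector $q$. By (C2), $qB\ne0$.
Apply Lemma~\ref{shift} with $D(\lambda)=\lambda I-A_{-1}$ and $\nu=0$. Here $g\equiv q$, so
$$
\widetilde D(\lambda)=\lambda I-(A_{-1}+BF_{-1}),\qquad F_{-1}=-2\real(kq).
$$
This feedback lowers the number of nonzero eigenvalues. After at most $n$ such steps, $A_{-1}$ is nilpotent.

Now fix $\omega>0$. By Lemma~\ref{decay}, $\det\Delta$ has finitely many zeros in $\Pi_\omega$. If $\lambda_0$
is one of them, take $q\ne0$ with $q\Delta(\lambda_0)=0$. By (C1), $qB\ne0$. Take $k$ from Lemma~\ref{shift}
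with $D=\Delta$ and $\nu=-\omega-1$, take $\psi$ from Lemma~\ref{mode}, and put
$$
F\varphi=-2\real\bigl(k\psi(\varphi)\bigr),\qquad\varphi\in H^1 .
$$
This is a bounded operator from $H^1$ to $\Rset^m$, so $u=Fz_t$ is a feedback (\ref{fb}) which leaves $A_{-1}$
unchanged. The complex linear extension of $F$ is
$\varphi\mapsto-k\psi(\varphi)-\overline{k\psi(\bar\varphi)}$. By (\ref{symbol}), the new characteristic
matrix is therefore $\widetilde D$, whose determinant has fewer zeros in $\Pi_\omega$. After finitely many
such steps no zero is left there. Lemma~\ref{decay} then gives (\ref{est}) for the closed-loop system, which
by Section~\ref{setting} is the required bound on $M_2$.
\end{proof}

\section{Examples}\label{ex}
The first example runs the construction on a double root. The second concerns the converse of the statement
on null controllability. Terms such as $z(t)$ and $z(t-1)$ are allowed in $Lz_t$ and $Fz_t$, because point
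evaluations are bounded on $H^1$.

\subsection*{Example 1.}
Take $\dot z_1(t)=\dot z_1(t-1)+u(t)$, $\dot z_2(t)=z_1(t-1)$, and fix $\nu<0$. The feedback $-\dot z_1(t-1)$
makes $A_{-1}=0$ and $\det\Delta(\lambda)=\lambda^2$. For $\lambda_0=0$ we find $q=(1,0)$ and
$\psi(\varphi)=\varphi_1(0)$. Adding the feedback $\nu\psi(z_t)$ gives
$$
\Delta(\lambda)=\begin{pmatrix}\lambda-\nu&0\\-\e^{-\lambda}&\lambda\end{pmatrix}.
$$
For the remaining root at $0$ we find $q=(1,-\nu)$ and
$\psi(\varphi)=\varphi_1(0)-\nu\varphi_2(0)-\nu\int_{-1}^0\varphi_1\dd\theta$. Adding $\nu\psi(z_t)$ again, we
arrive at
$$
u(t)=-\dot z_1(t-1)+2\nu z_1(t)-\nu^2\left(z_2(t)+\int_{-1}^0z_1(t+\theta)\dd\theta\right),
$$
with closed-loop determinant $(\lambda-\nu)^2$. The term in parentheses is the familiar predictor of finite
spectrum assignment \cite{MO79}.

\subsection*{Example 2.}
It is conjectured in \cite{RSB17} that (C1) and (C2) imply exact null controllability. There are positive
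results for particular classes of systems \cite{Col84,OP88,MM06,BRS19}. For the whole class (\ref{sys}) the
implication fails, even with $A_{-1}=0$ and initial states in $D(\A)$.

Let $a\in C_c^\infty(-1,0)$ be real and not identically zero, and put
$\alpha(\lambda)=\int_{-1}^0\e^{\lambda\theta}a(\theta)\dd\theta$. The entire functions $\alpha$ and
$\lambda-\e^{-\lambda}$ have countably many zeros. Replacing $a(\theta)$ by $\e^{s\theta}a(\theta)$ translates
the zeros of $\alpha$ by $-s$, so with a suitable real $s$ we may assume that there is no common zero. Consider
$$
\dot z_1(t)=z_1(t-1)+h(t),\qquad\dot z_2(t)=u(t),\qquad
h(t)=\int_{-1}^0a(\theta)z_2(t+\theta)\dd\theta .
$$
Condition (C2) is trivial. Condition (C1) holds because $B=(0,1)^\top$ and the first row
$(\lambda-\e^{-\lambda},-\alpha(\lambda))$ of $\Delta(\lambda)$ never vanishes.

For every control, $h$ is $C^\infty$ on $(0,\infty)$. Since $z_1(t-1)=\dot z_1(t)-h(t)$, if $z_1$ is
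$C^\infty$ on $(\tau,\infty)$ for some $\tau\ge0$, then it is $C^\infty$ on $(\tau-1,\infty)$. So a solution
which vanishes for large $t$ has $z_1\in C^\infty(-1,\infty)$. An initial function with
$\varphi_1(\theta)=|\theta+\frac12|$ therefore cannot be steered to zero in any finite time.

\section{Conclusion}
Both parts of the main result of \cite{RSB17} follow from a rank one determinant identity, a scalar equation
for a single mode, the persistence of a jump in the derivative and the Paley--Wiener theorem. The proof also
shows that, for system (\ref{sys}), complete stabilizability in open loop is equivalent to complete
stabilizability by feedback (\ref{fb}). By Example 2, exact null controllability is strictly stronger.

\end{document}
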